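# A Sharp Link-Availability Threshold for Saturated Consensus of Unstable Agents under a Static Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva and Hsieh estimate the convergence region and disturbance tolerance of saturated agents that use a common static gain over a Markov-switching network. We determine the worst-case limits of this protocol when the gain and switching frequency are tuned to the network and consensus is required with probability arbitrarily close to one. Suppose that the union graph has a spanning tree and every link is active at least a fraction $p$ of the time. For every stabilizable, exponentially unstable linear agent, a convergence radius common to all such networks exists if and only if $p>1/2$.

For scalar agents, the worst large network retains a fraction $(2p-1)_+$ of the actuator range, against at least $p$ when all links switch together. For $p\le 1/2$ and $N$ agents, the worst fraction is exactly $p/(N-1)$ with two-way links and $N^{-\Theta(N)}$ with directed links. With independent links and in-degree at most $\Delta\ge2$, it tends to $(2p-1+(1-p)^\Delta)_+$. We also give a star on which faster switching, at a fixed high gain, shrinks the region by a factor of order $N$.

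## I. Introduction

Teams of robots or sensors often have to agree on a trajectory using limited actuators and links that are available only part of the time. If the agents are exponentially unstable, bounded inputs rule out global convergence [2], [3]. The design question is then how much initial disagreement and disturbance energy the team can absorb.

Most earlier work treats one of the two restrictions. Regions of attraction for saturated synchronization on fixed undirected graphs are estimated in [4]. Unstable agents on jointly connected graphs, without saturation, are treated in [5]. Rapidly switching networks are compared with their averages in [6], and oscillators that synchronize only at intermediate switching rates are analyzed in [7].

The closest work is that of Silva and Hsieh [1], which combines unstable agents, saturation, and links that switch nonsynchronously. They give sufficient matrix inequalities, optimize the resulting estimates, and observe numerically that the estimated region is largest at a finite switching frequency. This leaves open what a sharper analysis or a better gain could achieve, and whether faster switching can shrink the true region.

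This paper answers the first question in the worst case over networks, and the second affirmatively. The main obstacle is an agent with one informed neighbor and many uninformed ones. It is pulled forward during a fraction $p$ of the time and backward during the rest. Saturation makes the two pulls equally strong, which leaves $2p-1$. We prove that this amount can always be secured, and we construct networks on which no gain or frequency does asymptotically better.

The proofs use averaging [6], the Collatz–Wielandt approach to monotone maps [8], contraction of linear consensus [9], and the regular form of sliding-mode control [10]. One construction uses the cut argument familiar from networks with bounded couplings [11].

**Notation.** We write $t_+=\max\{t,0\}$. The *spread* of $x=(x_1,\dots,x_N)$ is $[x]=\max_{i,j}\|x_i-x_j\|$. The map $\mathrm{sat}$ clips each component to $[-1,1]$; other actuator limits follow by scaling. Differential inequalities hold almost everywhere.

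## II. Preliminaries and Problem Formulation

This section defines the networks and the performance measure, and then establishes a contraction property of saturated integrators.

### A. Algebraic Graph Theory

A *network* consists of finitely many directed graphs on $N\ge2$ agents, called modes, and an irreducible rate matrix $\Pi$ with stationary law $\mu$. Mode $\ell$ has Laplacian $\mathcal L_\ell$ and adjacency entries $a_{ij}(\ell)\in\{0,1\}$, equal to one when $i$ hears $j$. The current mode $\theta_t$ is a stationary Markov chain with generator $\varepsilon\Pi$, where $\varepsilon>0$ is the *frequency*.

**Assumption 2.1.** The union of the graphs has a directed spanning tree.

A *root* is the root of such a tree. A *leader* is an agent that never hears anyone, and the other agents are then *followers*. A link from $j$ to $i$ has *availability* $p_{ij}=\sum_\ell\mu_\ell a_{ij}(\ell)$. The availability of the network is the minimum over its links.

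A network is *two-way* if, for some root $o$, we have $a_{ij}(\ell)=a_{ji}(\ell)$ for all $\ell$ and all $i,j\neq o$. Links are *independent* if each follows its own two-state chain, turning on at rate $\varepsilon p$ and off at rate $\varepsilon(1-p)$. For independent two-way links, the two directions share a chain.

Define the *authority* $v$ of a network by
$$
g_i(\phi)=\sum_\ell\mu_\ell\,\mathrm{sat}\big((\mathcal L_\ell\phi)_i\big),\qquad
v=\max_{o\text{ root}}\ \sup_{\phi\in\mathbb R^N}\ \min_{i\ne o}g_i(\phi). \tag{1}
$$
Let $v_0$ be the stationary probability that the current graph has a spanning tree, and put $\bar v=\max\{v,v_0\}$.

**Lemma 2.1.** Consider a network of availability at least $p$ and fix a spanning tree with root $o$. Let $p_i$ be the availability of the tree link into $i$, and let $q_i$ be the probability that $i$ hears someone. Then:

- (a) $v\ge\min_{i\ne o}(2p_i-q_i)\ge 2p-1$;
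- (b) $v\ge(p/N)^N$;
- (c) $v\ge p/(N-1)$ if the network is two-way.

*Proof.* Let $d_i$ be the depth of $i$ in the tree.

(a) Take $\phi_i=-N^{N-d_i}$. The parent of $i$ contributes $(N-1)|\phi_i|$ to $(\mathcal L_\ell\phi)_i$. Each of at most $N-2$ other neighbors contributes at least $-|\phi_i|$. The saturation therefore equals one whenever the parent is heard, so $g_i(\phi)\ge p_i-(q_i-p_i)$.

(b) Take $\phi_i=-(p/N)^{d_i}/N$. Nothing saturates, and
$$g_i(\phi)\ge|\phi_i|\big(p(N/p-1)-(N-2)\big)\ge|\phi_i|\ge(p/N)^N.$$

(c) Use the root $o$ from the definition of two-way. Solve $\sum_jp_{ij}(\phi_i-\phi_j)=p/(N-1)$ for $i\ne o$, with $\phi_o=0$. By the minimum principle, the solution exists and is positive off $o$. Sum the equations over $\{i:\phi_i>t\}$, where $t\ge0$. Internal terms cancel, so the differences $\phi_i-\phi_j$ along links entering this set total at most one.

Taking $t$ just below $\phi_i$ bounds the sum of the positive terms of $(\mathcal L_\ell\phi)_i$ by one. Taking $t=\phi_i$ does the same for the magnitudes of its negative terms. Hence no agent $i\neq o$ saturates, and $g_i(\phi)=p/(N-1)$. ∎

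For a function $f$ of the mode with stationary mean $\bar f$, and any initial mode, we have the standard estimate
$$
\mathbb E\sup_{t\le T}\Big|\int_0^t(f(\theta_s)-\bar f)\,ds\Big|^2\le C_f\,T/\varepsilon, \tag{2}
$$
where $C_f$ depends only on $f$ and $\Pi$. For $T\le1/\varepsilon$ this is immediate. Otherwise, solve $\Pi u=f-\bar f$ and apply Doob's inequality to the Dynkin martingale of $u(\theta_t)$.

### B. Dynamical Network

The agents and protocol are those of [1]:
$$
\dot x_i=Ax_i+B\,\mathrm{sat}(u_i)+Dw_i,\qquad
u_i=-K\sum_ja_{ij}(\theta_t)(x_i-x_j). \tag{3}
$$

**Definition 1.** Let $P(K,\varepsilon;r,\rho)$ be the infimum of $\Pr\{[x(t)]\to0\}$ over deterministic data with
$$[x(0)]\le r,\qquad \int_0^\infty[w]^2dt\le\rho.$$
The pair $(r,\rho)$ is *attainable* if $\sup_{K,\varepsilon}P=1$.

A bound $\rho_0$ on each agent's disturbance energy, as in [1], gives $\int[w]^2\le2N\rho_0$.

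Some failure probability has to be allowed. In [1, Example 4.1], one mode has no links and $A$ is unstable. A long initial stay in that mode has positive probability, and it carries any nonzero unstable disagreement beyond the reach of bounded inputs. Neither almost-sure nor mean-square consensus can then hold on an open set of initial states. A related caution about expectation-based certificates appears in [12].

By the *scalar agent* we mean $A=\lambda>0$ and $B=D=1$. For this agent, the *load* of $(r,\rho)$ is
$$
\Lambda(r,\rho)=\lambda r+\sqrt{\lambda\rho/2}.
$$
The *capacity* $\kappa$ of a network is the supremum of the loads of its attainable pairs.

Our upper bounds for scalar networks with a leader use the following *test data*. The followers start at zero and are undisturbed. The leader $o$ starts at $r$ and receives $w_o=\sqrt{2\lambda\rho}\,e^{-\lambda t}$. In the coordinates $y_i=e^{-\lambda t}x_i$, the leader is nondecreasing with limit $\Lambda/\lambda$, while each follower satisfies
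$$
\dot y_i=e^{-\lambda t}\,\mathrm{sat}\Big(Ke^{\lambda t}\sum_ja_{ij}(\theta_t)(y_j-y_i)\Big). \tag{4}
$$
Every $y_i(\infty)$ exists, and the spread of $x$ diverges unless all these limits equal $\Lambda/\lambda$. If $K\le0$, the smallest follower value never increases, so consensus fails for $\Lambda>0$. If $K>0$, all $y_i$ are nonnegative. Markov's inequality then gives
$$
\kappa\le\sup_{K,\varepsilon>0}\lambda\,\mathbb E\min_{i\ne o}y_i(\infty). \tag{5}
$$
Since failure here means divergence, loads above this bound also exclude mean-square consensus.

### C. Consensus as a problem for integrators

For $k>0$, consider the integrator network and its average,
$$
\dot y=-\mathrm{sat}(k\mathcal L_{\theta_t}y),\qquad \dot{\bar y}=-g(k\bar y). \tag{6}
$$
In both, the $i$th velocity is a nondecreasing function of the differences $y_j-y_i$ and vanishes when they vanish. Thus the maximum cannot increase and the minimum cannot decrease.

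Suppose $y$ solves either equation and $x$ solves the same equation with an added forcing $f$. Differentiating the largest and smallest components of $x-y$ gives
$$
[x(t)-y(t)]\le[x(0)-y(0)]+\int_0^t[f]\,ds. \tag{7}
$$

**Lemma 2.2.** Let $0<\nu<\bar v$ and $h,\delta>0$. There exist $k$, $\varepsilon$, and a variable $\eta\ge0$ determined by the modes on $[0,h]$, with $\mathbb E[\eta^2\mid\theta_0]\le\delta$, such that every solution of the first equation in (6) satisfies
$$
[y(h)]\le R-\min\{\nu h,R/2\}+\eta R,\qquad R=[y(0)]. \tag{8}
$$
If $\nu<v$, one may take any $k$ above a threshold independent of $\delta$, and then any sufficiently large $\varepsilon$. If $\nu<v_0$, one may take a sufficiently large $\varepsilon$, and then any sufficiently large $k$.

*Proof.* First let $\nu<v$. We claim that there is $T_*$ such that every averaged solution of initial spread $R$ satisfies
$$
[\bar y(t)]\le\max\{R-\nu t,\ R/2\}\qquad\text{for }t\ge T_*/k. \tag{9}
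$$
By scaling, assume $k=1$. Choose $\nu<\nu_1<\nu_2<v\le 1$, a root $o$, and $\phi\in[0,C]^N$ with $g_i(\phi)\ge\nu_2$ for $i\ne o$. Choose $\tau>0$ with $\nu_2\tau-C\ge\nu_1\tau$.

If $R\ge4\tau$, then $\bar y_o(0)$ is at least $2\tau$ from the maximum or from the minimum. Since $g$ is odd, we may assume it is that far below the maximum $m$. On $[0,\tau]$,
$$\bar y_i(t)\le m+\phi_i-\nu_2t\qquad\text{for all }i.$$
For $i=o$, this holds because speeds are at most one. At any other index where the violation is largest, $g_i(\bar y)\ge g_i(\phi)\ge\nu_2$, so the violation cannot grow. The spread therefore drops by at least $\nu_1\tau$. Iteration gives $[\bar y(t)]\le\max\{4\tau,R-\nu_1(t-\tau)\}$, which proves (9) for $R\ge8\tau$.

If $R\le8\tau$, write the averaged equation as linear consensus with weights
$$\sum_\ell\frac{\mu_\ell a_{ij}(\ell)}{\max\{1,|(\mathcal L_\ell\bar y)_i|\}}\in\Big[\frac{p_{ij}}{1+8N\tau},\,1\Big].$$
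Its transition matrix over unit time is stochastic and dominates $e^{-N}\exp(c\mathcal A)$ entrywise, where $c>0$ is fixed and $\mathcal A$ is the adjacency matrix of the union graph. A root's column of this lower bound is positive. Hence the spread contracts by a fixed factor per unit time, which completes the proof of (9).

Now start $y$ and $\bar y$ at the same point. Each function $t\mapsto\mathrm{sat}(k\mathcal L_\ell\bar y(t))$ has sup norm at most $kNR$ and Lipschitz constant at most $2k^2N^2R$. Integration by parts and Gronwall's inequality yield
$$[y(h)-\bar y(h)]\le R\,C_{k,h}\max_\ell\sup_{t\le h}\Big|\int_0^t(\mathbf 1_{\{\theta_s=\ell\}}-\mu_\ell)\,ds\Big|.$$
Let $\eta$ be the coefficient of $R$ and apply (2).

Finally, let $\nu<v_0$ and choose $\nu'<1$ with $\nu'v_0>\nu$. A mode with a spanning tree, viewed as a one-mode network, has authority one by Lemma 2.1(a). Thus (9) holds with $\nu'$ during every stay of length at least $T_*/k$ in such a mode, for a common $T_*$. If these stays occupy at least $\nu h/\nu'$ of $[0,h]$, then (8) holds with $\eta=0$. By (2), this event has probability at least $1-\delta$ from every initial mode when first $\varepsilon$ and then $k$ are large. On its complement take $\eta=1$. ∎

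## III. Main Results

We address three questions: i) what can be guaranteed on a given network, ii) whether that guarantee is exact under fast switching, and iii) what the best gain and frequency achieve on the worst network.

**Theorem 3.1.** Consider (3) on a network satisfying Assumption 2.1.

- (i) For the scalar agent, every pair with $\Lambda(r,\rho)<\bar v$ is attainable.
- (ii) If $(A,B)$ is stabilizable, there is $c>0$, depending only on $(A,B,D)$, such that every pair with $r+\sqrt\rho\le c\bar v$ is attainable.
- (iii) For the scalar agent on a network with a leader, fix $(r,\rho)$. For all sufficiently large $K$,
$$\lim_{\varepsilon\to\infty}P(K,\varepsilon;r,\rho)=\begin{cases}1,&\Lambda(r,\rho)<v,\\0,&\Lambda(r,\rho)>v.\end{cases}$$

*Proof.* We will choose $\nu<\bar v$ and $h$, and then take $k,\varepsilon$ from Lemma 2.2. For the window $[nh,(n+1)h]$, let $\eta_n$ be the variable of that lemma and let $\omega_n$ be the integral of $[w]$. Then $\sum\omega_n^2\le h\rho$.

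For (i) and (ii), we construct $W_n\ge R_n\ge0$, determined by $x(nh)$, such that $W_n\to0$ implies consensus. With $f_n=C_0\omega_n+\eta_nR_n$, they will satisfy
$$
\sum_{j<n}f_j^2\le h\rho'\quad\Longrightarrow\quad\sum_{j\le n}W_j^2\le C_h. \tag{10}
$$
The constants $C_0$, $C_h$ and $\rho'>C_0^2\rho$ will not depend on $k$, $\varepsilon$, or the admissible data.

This suffices. Put $\varsigma=h(\sqrt{\rho'}-C_0\sqrt\rho)^2$, and let $n_*$ be the first $n$ with $\sum_{j\le n}\eta_j^2R_j^2>\varsigma$. By (10), $\sum_{j\le n_*}W_j^2\le C_h$. Both $R_j$ and $\{n_*\ge j\}$ are determined at time $jh$, so
$$\varsigma\Pr\{n_*<\infty\}\le\mathbb E\sum_{j\le n_*}\eta_j^2R_j^2\le\delta C_h.$$
Thus consensus has probability at least $1-\delta C_h/\varsigma$, and $\delta$ is arbitrary.

(i) Take $K=k$ and $W_n=R_n=[x(nh)]$. By (7) and Gronwall's inequality, the spread at time $nh+t$, for $t\le h$, is at most $e^{\lambda t}(R_n+\omega_n)$. Combining (7) and (8) then gives, with $C_0=e^{\lambda h}$,
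$$
R_{n+1}\le e^{\lambda h}R_n-\min\{\nu h,R_n/2\}+f_n. \tag{11}
$$
Choose $r'>r$, $\rho'>\rho$ and $\nu$ with $\Lambda(r',\rho')<\nu<\bar v$. Put $\bar R=\Lambda(r',\rho')/\lambda$. Take $h$ so small that
$$C_0^2\rho<\rho',\qquad \bar R<R_*:=\frac{\nu h}{e^{\lambda h}-1},\qquad 2\nu he^{\lambda h}+\sqrt{h\rho'}\le r'.$$

Assume the premise of (10), and suppose $R_j>r'$ for some $j\le n$. Let $m<j$ be the last index with $R_m\le r'$. The third condition on $h$ implies $R_i\ge2\nu h$ for $m\le i<j$. On these indices, (11) reads $R_{i+1}-R_*\le e^{\lambda h}(R_i-R_*)+f_i$. By the Cauchy–Schwarz inequality,
$$e^{-\lambda h(j-m)}(R_j-R_*)\le r'-R_*+\sqrt{\frac{h\rho'}{e^{2\lambda h}-1}}\le\bar R-R_*<0.$$
Hence $R_j\le\bar R$ for all $j\le n$. In this range, (11) gives $R_{j+1}\le(e^{\lambda h}-\nu h/\bar R)R_j+f_j$. The coefficient lies in $(0,1)$, which proves (10).

(ii) The case $B=0$ is trivial. Otherwise, set redundant inputs to zero and choose coordinates $x=(\zeta,s)$ in which $B=[0\ \ I]'$. By the Hautus test, $(A_{11},A_{12})$ is stabilizable. After replacing $s$ by $s+F\zeta$ for a suitable $F$ and changing the basis for $\zeta$, we may assume $A_{11}+A_{11}'\le-4\alpha I$ with $\alpha>0$. Take $K=k[0\ \ I]$.

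At time $nh$, let $Z_n$ be the spread of $\zeta$ and $R_n$ the largest spread of a component of $s$. Each component of $s$ solves (6) with a forcing linear in $(\zeta,s,w)$. For small $h$, (7), (8) and Gronwall's inequality give
$$
\begin{aligned}
R_{n+1}&\le R_n-\min\{\nu h,R_n/2\}+\eta_nR_n+c_1h(R_n+Z_n)+c_1\omega_n,\\
Z_{n+1}&\le(1-\alpha h)Z_n+c_1hR_n+c_1\omega_n,
\end{aligned}
$$
where $c_1>0$ depends only on the agent. Set
$$\beta=2c_1/\alpha,\quad W_n=R_n+\beta Z_n,\quad C_0=c_1(1+\beta),\quad\Gamma=C_0+\alpha/2.$$
If $h\le1/(2\Gamma)$ and $W_n\le\nu/\Gamma$, the minimum above is at least $\Gamma hR_n$. Consequently,
$$W_{n+1}\le(1-\alpha h/2)W_n+f_n.$$

Take $\nu=\bar v/2$ and define $\rho'$ by $\sqrt{2\rho'/\alpha}=\nu/(2\Gamma)$. For sufficiently small $c$, we have $W_0\le\nu/(2\Gamma)$ and $C_0^2\rho<\rho'$. Under the premise of (10), induction and the Cauchy–Schwarz inequality give $W_j\le W_0+\sqrt{2\rho'/\alpha}\le\nu/\Gamma$ for $j\le n$. The stable recursion therefore holds throughout, which proves (10).

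(iii) The first case follows from the proof of (i) with $\nu<v$. For the second, let $o$ be the leader. For $\gamma>0$, Brouwer's theorem gives $\psi^\gamma$ with
$$\psi_o^\gamma=2/\gamma,\qquad\gamma\psi_i^\gamma=-g_i(\psi^\gamma)\quad(i\ne o).$$
By (1) and oddness, $\gamma\min_i\psi_i^\gamma\le v$. Along a sequence $\gamma\to0$, the vector $\psi^\gamma-\min_i\psi_i^\gamma$ converges to some $\psi\in[0,\infty]^N$. The set $S$ of its finite coordinates is nonempty and excludes $o$. Passing to the limit, with $\mathrm{sat}(\infty)=1$, gives $-g_i(\psi)\le v$ for $i\in S$.

Apply the test data to the averaged system $\dot{\bar x}=\lambda\bar x-g(K\bar x)+w$. Let $m(t)=\max_{i\in S}(\bar x_i-\psi_i/K)$, so that $m(0)=0$. At a maximizing index $i$, we have $K(\bar x_j-\bar x_i)\le\psi_j-\psi_i$ for every $j$. Therefore $\dot m\le\lambda m+v+C/K$, where $C=\lambda\max_S\psi$.

For an index with $\psi_i=0$, and for large $K$ and $T$, it follows that
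$$e^{-\lambda T}\bar x_i(T)+e^{-\lambda T}/\lambda<\Lambda/\lambda.$$
By averaging on $[0,T]$, as in Lemma 2.2, the same inequality holds for $x_i(T)$ with probability tending to one. On that event, (4) gives $y_i(\infty)<\Lambda/\lambda$, so consensus fails. ∎

Part (iii) concerns one tuning regime, and Example 4.2 shows that another regime can do much better. A limitation of the protocol itself must therefore hold uniformly in $K$ and $\varepsilon$.

### A. Limits for all gains and frequencies

*1) A bound for networks with a gate.* Suppose that exactly one follower $b_0$, the *gate*, hears the leader. Call its other in-neighbors *anchors*. Let $\chi(\ell)=1$ if the leader's link is on, $\chi(\ell)=-1$ if it is off and the gate hears an anchor, and $\chi(\ell)=0$ otherwise. Write $\bar\chi$ for the stationary mean.

Use the test data and put $\sigma=1/\min\{K,\varepsilon\}$. For a time window, let $m$ be the largest follower value $y_i$ at its start. The *rise* of a follower is the supremum of $(y_i-m)_+$ over the window. It is at most the length of the window.

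**Lemma 3.2.** Suppose that for some $M\ge2$ and all $K,\varepsilon>0$:

- (H1) in each window of length $T=M\sigma$, the largest rise of an anchor has mean at most $T/M$;
- (H2) for each $T\le M\sigma$, we have $\mathbb E\min_{i\neq o}y_i(T)\le T/M$.

Then $\kappa\le\bar\chi_++C(\log M)/\sqrt M$, where $C$ depends only on the constant $C_\chi$ in (2).

*Proof.* After $t_*=(\log M)/\lambda$, no follower value moves by more than $1/(\lambda M)$. If $t_*\le M\sigma$, (H2) bounds the expression in (5) by $(1+\log M)/M$.

Otherwise, cover $[0,t_*]$ by at most $2t_*/T$ consecutive windows of length $T=M\sigma$. Consider a window $I$ starting at $t_0$, and let $H$ be the largest rise of an anchor. Whenever $y_{b_0}>m+H+1/K$, (4) gives $\dot y_{b_0}\le e^{-\lambda t}\chi(\theta_t)$. By the second mean value theorem, the rise of the gate is at most
$$H+\frac1K+\bar\chi_+\int_Ie^{-\lambda t}dt+2\sup_{t\in I}\Big|\int_{t_0}^t(\chi(\theta_s)-\bar\chi)\,ds\Big|.$$
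By (H1) and (2), its mean is at most $\bar\chi_+\int_Ie^{-\lambda t}dt+2T/M+2T\sqrt{C_\chi/M}$. The other followers hear only followers, so none rises more than the gate. Sum over the windows and apply (5). ∎

If the bound in (H1) holds for every length $T\le M\sigma$, then (H2) follows from the window starting at zero.

*2) Worst-case capacity.*

**Theorem 3.3.** Fix $p\in(0,1)$ and the scalar agent. In each family below, let $\kappa_N$ be the infimum of the capacity over $N$-agent networks that satisfy Assumption 2.1 and have availability at least $p$ (exactly $p$ for independent links).

- (i) For two-way networks,
$$\max\Big\{2p-1,\frac p{N-1}\Big\}\le\kappa_N\le(2p-1)_++\frac{\min\{p,1-p\}}{N-1}.$$
In particular, $\kappa_N=p/(N-1)$ if $p\le1/2$.
- (ii) For arbitrary directed networks, $0\le\kappa_N-(2p-1)\le(1-p)/(N-1)$ if $p>1/2$. If $p\le1/2$, then
$$(p/N)^N\le\kappa_N\le N^{-N/8+o(N)}.$$
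- (iii) For independent directed links and in-degree at most a fixed $\Delta\ge2$,
$$0\le\kappa_N-\big(2p-1+(1-p)^\Delta\big)_+=O\big((\log N)/\sqrt N\big).$$
- (iv) For independent two-way links, $\kappa_N\to(2p-1)_+$.

On every network in a family, every pair whose load is below the corresponding lower bound is attainable.

*Proof.* The lower bounds follow from Theorem 3.1(i) and Lemma 2.1, with $q_i\le1-(1-p)^\Delta$ in (iii). Each upper bound comes from a construction.

(i) Take a path that starts at the leader and has two-way links between followers. Number its links consecutively. The modes are the odd links, the even links, all links, and no links. Give them the probabilities
$$\min\{p,1-p\},\quad\min\{p,1-p\},\quad(2p-1)_+,\quad(1-2p)_+,$$
omitting modes of probability zero. Every link has availability $p$.

In the first two modes, linked followers hear only each other, so their saturated inputs cancel. The mean saturated input of the followers therefore has magnitude at most $b(\theta_t)$, where $b$ takes the values $1/(N-1),0,1,0$ in the four modes. By (5), $\kappa\le\mathbb E b(\theta_0)$, as claimed. This also proves (ii) for $p>1/2$.

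(ii) Let $p\le1/2$. The followers are $b_0,\dots,b_n$ and $d$ anchors. There are two modes, switching as a single link does, with probabilities $p$ and $1-p$.

- In both modes, every $b_i$ hears every anchor.
- In the first mode, $b_i$ also hears $b_{i-1}$, where $b_{-1}$ is the leader. The anchors hear nobody.
- In the second mode, the anchors hear $b_n$.

The availability is $p$, and $\bar\chi=2p-1\le0$. In a window of length $T\le M\sigma$, let $H(t)$ be the largest rise of an anchor up to time $t$. Then
$$y_{b_i}(t)\le m+H(t)+T(d+1)^{-i}.$$
This is clear for $i=0$. Inductively, if $z=y_{b_i}-m-H(t)$ exceeds $T(d+1)^{-i}$, the sum in (4) is at most $-dz+(T(d+1)^{1-i}-z)_+<0$. So the bound cannot be crossed.

Put $\alpha=(d+1)^{-n}$. Equation (4) now gives $\dot H\le K\alpha T$. Also, the anchors move only in the second mode, when they and $b_n$ hear only each other. Thus $H$ grows by at most $\alpha T$ per stay in that mode, and the expected number of stays is at most $1+\varepsilon T$. The better of these two bounds gives $\mathbb EH\le\alpha T(1+M)$.

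Lemma 3.2 therefore applies with $M=(2\alpha)^{-1/2}$ once this is at least two. Taking $n=\lfloor N/2\rfloor-1$ and $d=N-n-2$ proves the claim.

(iii) Take a directed path $b_0\to\dots\to b_n$ and $\Delta-1$ anchors that hear $b_n$. The gate $b_0$ hears the leader and the anchors. Then $N=n+\Delta+1$ and $\bar\chi=2p-1+(1-p)^\Delta$. Since $\chi$ involves only $\Delta$ links, $C_\chi$ can be chosen independently of $N$.

Choose $\gamma>0$ with $e\gamma<1$ and $e^\gamma(1+p)/2<1$. Set $M=\gamma n$ and consider a window of length $T\le M\sigma$.

If $K\le\varepsilon$, the quantities $z_i=(y_{b_i}-m)_+$ start at zero and satisfy $z_0\le T$ and $\dot z_i\le Kz_{i-1}$. Hence $z_n\le T(KT)^n/n!\le T(e\gamma)^n$.

If $\varepsilon<K$, then $b_n$ can rise only if the $n$ path links are on in succession within the window. The successive waiting times are independent. Each is zero with probability $p$ and otherwise exponential with rate $\varepsilon p$. By the exponential Markov inequality, their sum is at most $T$ with probability at most
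$$e^{p\varepsilon T}\big((1+p)/2\big)^n\le\big(e^\gamma(1+p)/2\big)^n.$$

The anchors rise no more than $b_n$. In both cases their mean largest rise is at most $T/M$ for large $n$, and Lemma 3.2 applies.

(iv) Join the gate to $d$ anchors, and attach at least $n$ leaves to each anchor, using two-way links. Then $\bar\chi=2p-1+(1-p)^{d+1}$. Fix $d$ and an integer $M$. We verify (H1) and (H2) for all large $n$.

First let $K\le\varepsilon$ and $T\le M\sigma$. For one anchor $j$, let $H(t)$ be the largest rise of its leaves so far, and let $z=(y_j-m-H)_+$. Then $\dot H\le Kz$. When $z>0$ and $n_t$ leaf links are on, the anchor's sum in (4) is at most $T-n_tz$. Above $2T/(pn)$, the quantity $z$ can therefore grow only while $n_t<pn/2$.

At each time this event has probability at most $4/(pn)$, by Chebyshev's inequality. Hence $\mathbb E\sup z\le6T/(pn)$. The largest rise of an anchor thus has mean at most $6d(1+M)T/(pn)$, which is at most $T/M$ for large $n$.

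Now let $\varepsilon<K$. Each leaf is isolated throughout $[0,M\sigma]$ with probability at least $(1-p)e^{-M}$, independently of the others. This gives (H2) for large $n$.

For (H1), divide a window of length $T=M/\varepsilon$ into $J=6M$ pieces of length $\tau$. For $3\le l\le J$, call a leaf *late for $l$* if its link is off on the first $l-2$ pieces and on throughout piece $l$. This event has positive probability depending only on $p,M,l$. Such a leaf is at most $m+2\tau$ during piece $l$.

With probability tending to one, every anchor has at least $J$ late leaves for every $l$. On this event, suppose an anchor is at its running maximum and above $m+3\tau$. At least three pieces have passed, and none of its leaves is above it. In (4), the late leaves contribute at most $-J\tau=-T$ and the gate contributes at most $T$. The anchor therefore cannot move higher. The mean largest rise is at most $3T/J+o(1)T\le T/M$, which is (H1).

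Apply Lemma 3.2 and let $N$, then $M$, and then $d$ tend to infinity. ∎

For $\Delta=2$, the limit in (iii) is $p^2$ and never vanishes. For $\Delta=3$, it is positive exactly when $p>(3-\sqrt5)/2$. The threshold increases to $1/2$ as $\Delta\to\infty$.

*3) General agents and topology-dependent gains.*

**Corollary 3.4.** Let $(A,B)$ be stabilizable, and let $A$ have an eigenvalue with positive real part.

- If $p>1/2$, there are $r,\rho>0$ such that $(r,\rho)$ is attainable on every network of availability at least $p$ satisfying Assumption 2.1.
- If $0<p\le1/2$, then for every $N\ge2$ there is such a network with $N$ agents on which every attainable pair has $r\le C/N$, where $C$ depends only on $(A,B)$. This remains true if the common gain depends on the current mode.

*Proof.* The first claim follows from Theorem 3.1(ii) and Lemma 2.1(a).

For the second, use the path from Theorem 3.3(i). Its cancellation holds componentwise for any common gain, including a mode-dependent one. Let $\xi^*$ be a left eigenvector of $A$ whose eigenvalue has real part $\lambda>0$. Choose a real unit vector $\hat x$ with $\xi^*\hat x\ne0$. Start the followers at zero and the leader at $r\hat x$, without disturbances. Variation of constants for the followers' mean shows that consensus requires
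$$r|\xi^*\hat x|\le\|\xi^*B\|_1\int_0^\infty e^{-\lambda t}b(\theta_t)\,dt,$$
where $\|\cdot\|_1$ sums the moduli of the entries. The integral has mean $p/(\lambda(N-1))$, so Markov's inequality gives the claim. ∎

Thus topology-dependent gains, proposed as future work in [1], do not lower the threshold for general Markov switching.

**Remark 1.** The gain and frequency in Theorem 3.1 depend on the network and may be very large. The upper bounds concern protocol (3), which weights all active links equally. If a spanning tree is known and the other links are ignored, then $q_i=p_i$, and Lemma 2.1(a) gives $\kappa\ge p$. For $p\le1/2$, discarding links can therefore raise the capacity from $N^{-\Theta(N)}$ to a constant.

## IV. Examples

**Example 4.1.** If all links switch together with availability $p$, then $v_0=p$, so $\kappa\ge p$ whatever the size of the network. The collapse in Theorem 3.3 is thus caused by nonsynchronous switching.

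The three-agent network of [1, Example 4.1] is nonsynchronous but does not show this effect. Its stationary law is $(2/5,1/5,2/5)$, and each agent has a single incoming link, of availability $2/5$. Hence $p_i=q_i=2/5$ and $v=2/5$. No agent has a second neighbor to pull it backward.

**Example 4.2.** Let a hub hear the leader with availability $p\le1/2$, and join it to $N-2\ge1$ leaves by permanent two-way links. Use the scalar agent. Here $v_0=p$.

Suppose $g_i(\phi)\ge\nu>0$ for all followers. Each leaf must lie at least $\nu$ above the hub, so the hub's inequality gives
$$\nu\le p-(1-p)\min\{1,(N-2)\nu\}.$$
Since $p\le1/2$, the minimum cannot equal one. It follows that
$$v\le\frac{p}{1+(1-p)(N-2)}\le\frac{2p}N.$$

Fix a pair with load in $(2p/N,p)$ and any $\delta>0$. By Lemma 2.2 and the proof of Theorem 3.1(i), there is a finite frequency at which every sufficiently large gain gives $P\ge1-\delta$. By Theorem 3.1(iii), holding a sufficiently large gain fixed and raising the frequency drives $P$ to zero.

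Faster switching can therefore shrink the true region by a factor of at least $N/2$. This is a counterpart, for the system itself, of the decrease observed for an estimate in [1, Example 4.2]. For fixed $p$, the order $N$ is the largest possible for $\kappa/v$ on two-way networks. Indeed, $v\ge p/(N-1)$, while $\kappa\le2$ because two saturated inputs differ by at most two.

## V. Conclusions

We determined how far tuning can extend the saturated static protocol of [1] on the worst Markov-switching network with constant transition rates. A network-independent convergence radius exists for stabilizable, exponentially unstable agents exactly when links are available more than half of the time. For scalar agents, the limiting worst-case trade-off between initial spread and disturbance energy has the boundary
$$\lambda r+\sqrt{\lambda\rho/2}=(2p-1)_+.$$
Open questions include the exact decay rates below the threshold for independent links, the independent-link threshold for higher-order agents, and the smallest gains and frequencies that approach these limits.
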